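# When Aggregation Hides Confounding: A Sharp Threshold for Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. (2024) observed that a suitable implementation of an aggregate intervention can make a confounded system look unconfounded. They determined when this happens in linear Gaussian models and left the general case open. We answer the question for large populations of discrete units with generic mechanisms and arbitrary hidden confounding. The answer is a number κ computed from a single unit. If κ > 1, no implementation equates the interventional and observational macro distributions, at any population size. If κ < 1 and a sign condition holds, they can be made exactly equal in every sufficiently large population. For implementations of full support this criterion is necessary and sufficient. Exact cancellation thus occurs on an open set of models, including models where it is impossible for one unit. The Gaussian variance inequality governs a different transition, from constant to exponentially small residual confounding.

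**Keywords:** Causality, Causal Abstraction, Positive Polynomials

## 1. Introduction

Policy is usually evaluated through totals: how many people were vaccinated or retrained, and how many days they later spent in hospital or in work. An intervention on such a *macro-variable* leaves open which version of the treatment each person receives. Following Zhu et al. (2024), we call a way of filling in these details a *micro-realization*. We ask when some micro-realization makes the observed relation between two totals equal to their causal relation. Three challenges arise.

**Challenge 1. Only the Gaussian case is understood.** Aggregate interventions are ambiguous (Spirtes and Scheines, 2004), and exact causal abstraction excludes the ambiguity by assumption (Rubenstein et al., 2017; Beckers and Halpern, 2019). Without hidden confounding, it can be resolved by copying the observed distribution of versions (VanderWeele and Hernán, 2013; Zhu et al., 2024). Zhu et al. found that a realization may also cancel hidden confounding. In their linear Gaussian model with unequal coefficients, this is possible exactly when the observed conditional variance is at least the variance of the structural noise. They leave the nonlinear, non-Gaussian case to future work.

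**Challenge 2. Cancellation looks like fine-tuning.** For categorical variables, Zhu et al. construct special distributions for which cancellation occurs. Similarly, Tsao et al. (2026) show that instrumental variables recover an aggregate effect only under a linear constraint on the implementation. Neither result tells us whether a given nonlinear system admits cancellation, or whether cancellation survives a perturbation of the system.

**Challenge 3. Realizations must be probability distributions.** Cancellation in a population is a growing system of linear equations that must have a nonnegative solution. Theorems of De Angelis (2003) and Tan and To (2017) decide when large powers of a polynomial have positive coefficients. Here we must expand a power in products of algebraically dependent polynomials. There are many such expansions, and we must decide whether one of them is positive.

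We make the following contributions. 1) We find the threshold for exact cancellation (Theorem 3.1), and characterize when realizations of full support validate the unconfounded macro graph at every macro value (Corollary 3.2). 2) We show that the Gaussian variance inequality is the general threshold for approximate cancellation, and that the two thresholds differ (Theorem 3.3). 3) We extend the exact criterion to other prescribed macro causal laws (Theorem 4.1).

## 2. Preliminaries: Populations and micro-realizations

**Definition 1 (population).** A *unit* is a structural causal model with $X\to Y$ and $X\leftarrow U\to Y$. The confounder $U$ is arbitrary, the treatment $X$ lies in a finite set $\mathcal X$, and the outcome lies in
$$\mathcal Y=\{y\in\mathbb Z_{\ge0}^d:\ |y|=y_1+\dots+y_d\le B\}.$$
The set $\mathcal X$ is partitioned into *categories* $\mathcal X_a$, whose elements are the *versions* of $a$. A *population* consists of $N$ independent copies of a unit. Its macro-variables are the vector $\bar X=(N_a)_a$ of category counts and the total $\bar Y=\sum_iY_i$.

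For $d=1$ the outcome is numerical. For $B=1$ it is categorical and $\bar Y$ is its histogram. The case $N=B=1$ is the discrete model of Zhu et al. (2024, Section 3.2.2). When discussing a value $\bar x$, we delete the categories with $N_a=0$.

**Definition 2 (micro-realization).** A *micro-realization* of $do(\bar x)$ draws $(X_1,\dots,X_N)$ with category counts $\bar x$, independently of all exogenous variables. Its effect depends only on the probabilities $c_n$ of the version counts $n=(n_x)$, where $\sum_{x\in\mathcal X_a}n_x=N_a$. It has *full support* if all $c_n>0$. It is *confounding-inhibiting* if $P(\bar Y|do(\bar x))=P(\bar Y|\bar x)$. The *residual confounding* $\operatorname{res}(\bar x)$ is the smallest total variation distance between these two laws over all realizations.

Write $z^y=z_0^{B-|y|}z_1^{y_1}\cdots z_d^{y_d}$ and introduce the generating functions
$$g_x(z)=E[z^Y|do(x)],\qquad F_a(z)=E[z^Y|X\in\mathcal X_a].$$
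These are real forms of degree $B$. With $g^n=\prod_xg_x^{n_x}$, a realization is confounding-inhibiting exactly when
$$\prod_aF_a^{N_a}=\sum_nc_n\,g^n.\tag{1}$$

Let $\mathbb P^d$ denote complex projective space. We assume the following throughout.

**Assumption 1.** (i) All $g_x$ and $F_a$ have positive coefficients. (ii) For each $a$, the map $z\mapsto(g_x(z))_{x\in\mathcal X_a}$ embeds $\mathbb P^d$ in projective space. (iii) At each point of $\mathbb P^d$, the $g_x$ that vanish there have linearly independent differentials.

**Remark.** By Bertini's theorem and generic projection, (ii) and (iii) hold for almost all mechanisms once each category has at least $2d+2$ versions. For numerical outcomes, four versions suffice.

## 3. Paradoxical confounding has a sharp threshold

All proofs are in Appendices A and B.

### 3.1 The confounding index

Fix positive category proportions $\alpha=(\alpha_a)$. For $u\in\mathbb C^{\mathcal X}$ with nonzero blocks $u_a=(u_x)_{x\in\mathcal X_a}$, put
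$$L_a(u)=\sum_{x\in\mathcal X_a}u_x,\qquad \|u_a\|=\sum_{x\in\mathcal X_a}|u_x|,\qquad r_x(u)=\frac{|u_x|}{\|u_a\|}\quad(x\in\mathcal X_a),$$
$$\omega_a(u)=1-\frac{|L_a(u)|}{\|u_a\|},\qquad \omega(u)=\sum_a\alpha_a\omega_a(u).$$
For $z\in\mathbb P^d$ we write $r(z)$ and $\omega(z)$ for the values at $u=g(z)$.

The *positive locus* is $Z=\{z:\omega(z)=0\}$, the set where the generating functions within each category have a common phase. It contains all $z$ with nonnegative coordinates, and by Assumption 1(ii) its points are real. Let $Z^\circ$ be the part of $Z$ where no $g_x$ vanishes. It is dense in $Z$ by Assumption 1(iii).

For $z\in\mathbb P^d$ and a finitely supported probability measure $\mu$ on $Z^\circ$, define
$$\psi(z)=\sum_a\alpha_a\log\frac{|F_a(z)|}{\|g_a(z)\|},\qquad D(z,\mu)=\sum_a\alpha_a\max_{x\in\mathcal X_a}\Big(\log r_x(z)-\int\log r_x\,d\mu\Big).$$
Within a category the geometric means of the $r_x$ sum to at most one, so $D\ge0$.

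**Definition 3 (confounding index).** The index $\kappa(\alpha)$ is the least $c\ge0$ such that
$$\psi(z)+(1-c)\,\omega(z)\ \le\ \int\psi\,d\mu+c\,D(z,\mu)\qquad\text{for all }z,\mu,\tag{2}$$
and $\kappa(\alpha)=\infty$ if there is no such $c$.

By Carathéodory's theorem, measures with $|\mathcal X|+2$ atoms suffice. So $\kappa$ is the value of a finite-dimensional optimization problem that does not involve $N$.

**Interpretation.** Fix representatives of $z$ and of the atoms of $\mu$, and give a generating function $G$ the score $S(G)=\log|G(z)|-\int\log|G|\,d\mu$. Scores add when independent outcomes are summed. At $c=1$, inequality (2) reads
$$\sum_a\alpha_aS(F_a)\le\sum_a\alpha_a\max_{x\in\mathcal X_a}S(g_x).$$
Thus $\kappa\le1$ says that the observed population never outscores the best assignment of versions. The condition $\kappa<1$ says that this holds with a margin.

### 3.2 Exact cancellation

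Let $f_{\bar x}=\prod_a(F_a/L_a(g))^{N_a}$, which is real on $Z$. The *sign condition* is that $f_{\bar x}>0$ on $Z$. It requires that no $F_a$ vanishes on $Z$, and otherwise depends only on the parities of the $N_a$.

A statement holds *eventually* if it holds for all sufficiently large $N$ and all $\bar x$ with $\bar x/N$ in a fixed neighbourhood of $\alpha$. Equivalently, it holds for large $N$ along every sequence with $\bar x/N\to\alpha$.

**Theorem 3.1 (exact threshold).**

1. *For any $N$ and $\bar x$, a confounding-inhibiting realization can exist only if $\kappa(\bar x/N)\le1$. One of full support can exist only if $\kappa(\bar x/N)<1$ and the sign condition holds.*
2. *If $\kappa(\alpha)<1$, then eventually every $\bar x$ satisfying the sign condition has a confounding-inhibiting realization of full support.*
3. *If $\kappa(\alpha)>1$, then eventually $\operatorname{res}(\bar x)\ge e^{-CN}$ for some constant $C$.*

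To draw the unconfounded graph $\bar X\to\bar Y$, one needs cancellation at every macro value. Let $\kappa_a$ and $Z_a$ be the index and positive locus of category $a$ alone.

**Corollary 3.2 (validity of the macro graph).** *The following are equivalent.*

1. *For some odd $N$, every $\bar x$ has a confounding-inhibiting realization of full support.*
2. *The same is true for all sufficiently large $N$.*
3. *For every category $a$, we have $\kappa_a<1$ and $F_a/L_a(g)>0$ on $Z_a$.*

**Remark.** Full support expresses robustness. For large $N_a$ the products $g^n$ span all forms of degree $BN$ (fact F1 in Appendix A). The laws realizable with full support are then exactly those that remain realizable after every small perturbation.

### 3.3 Approximate cancellation

Let $d=1$, and let $m_x$ and $\sigma_x^2$ be the mean and variance of $Y$ under $do(x)$. Let $\Delta$ be the product of the probability simplices on the sets $\mathcal X_a$, and write $\langle\nu,w\rangle=\sum_a\alpha_a\sum_{x\in\mathcal X_a}\nu_xw_x$. Define
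$$m_{\rm obs}=\sum_a\alpha_aE[Y|X\in\mathcal X_a],\qquad \sigma^2_{\rm obs}=\sum_a\alpha_a\operatorname{Var}(Y|X\in\mathcal X_a),$$
$$\sigma^2_{\min}=\min\{\langle\nu,\sigma^2\rangle:\ \nu\in\Delta,\ \langle\nu,m\rangle=m_{\rm obs}\},$$
with $\min\emptyset=\infty$.

**Theorem 3.3 (approximate threshold).** *If $\sigma^2_{\rm obs}<\sigma^2_{\min}$, then eventually $\operatorname{res}(\bar x)\ge\gamma$ for some $\gamma>0$. If $\sigma^2_{\rm obs}>\sigma^2_{\min}$ and $m_{\rm obs}$ is an interior point of $\{\langle\nu,m\rangle:\nu\in\Delta\}$, then eventually $\operatorname{res}(\bar x)\le e^{-\gamma N}$ for some $\gamma>0$.*

This is the Gaussian inequality of Zhu et al., with $\sigma^2_{\min}$ in place of the noise variance. Together the two theorems give three regimes.

| Condition | Residual confounding |
|---|---|
| $\sigma^2_{\rm obs}<\sigma^2_{\min}$ | bounded away from zero |
| $\sigma^2_{\rm obs}>\sigma^2_{\min}$, interior mean, $\kappa>1$ | $e^{-\Theta(N)}$ |
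| $\kappa<1$ and the sign condition | exactly zero |

## 4. General macro causal laws

The observational conditional is only one law that we might wish to realize. Consider any sequence of macro values with $\bar x/N\to\alpha$, and any real forms $G_N$ of degree $BN$. Put
$$\psi(z)=\limsup_{N\to\infty,\ z'\to z}\ \frac1N\log\frac{|G_N(z')|}{\prod_a\|g_a(z')\|^{N_a}},\tag{3}$$
and define $\kappa$ from this $\psi$ by (2).

**Definition 4 (regular sequence).** The sequence $G_N$ is *regular* if, on a fixed neighbourhood of $Z$ in $\mathbb P^d$,
$$G_N=e^{Nh_N}\prod_aL_a(g)^{N_a},$$
where the $h_N$ are holomorphic, commute with complex conjugation and converge uniformly.

Regularity excludes phase transitions on $Z$, in the sense that zeros of $G_N$ stay away from it.

**Theorem 4.1 (realizable macro laws).** *Let $G_N$ be regular. If $\kappa<1$, then for all large $N$ we have $G_N=\sum_nc_ng^n$ with every $c_n>0$. If $\kappa>1$, then for infinitely many $N$ there is no such expansion with $c_n\ge0$.*

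If $G_N$ is a generating function, evaluation at $(1,\dots,1)$ shows that the $c_n$ sum to one. The theorem therefore covers regular observational laws in which treatments were assigned jointly, using the confounders of all units.

Theorem 3.1 and Corollary 3.2 also hold with any other generating functions in place of the $F_a$. For instance, replace every $F_a$ by the generating function of the marginal law of $Y$. The corollary then decides when realizations of full support can make $\bar X$ appear to have no effect at all, in the sense that $P(\bar Y|do(\bar x))=P(\bar Y)$ for all $\bar x$.

## 5. Example application scenarios

We use the standard fact that laws $P(x,y)$ and $P(y|do(x))$ come from a common unit whenever $P(x,y)\le P(y|do(x))$.

**Exact cancellation without fine-tuning.** A training programme and its alternative each come in four versions. The outcome is the number of weeks worked, between 0 and 100. For one person, cancellation requires $F_a$ to lie in the span of four polynomials. This imposes 97 equations, so it fails for almost every confounded model.

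Now start from an unconfounded model that satisfies Assumption 1 and uses every version. Each $F_a$ is a positive combination of the $g_x$, so $F_a^N$ has an expansion with all $c_n>0$. Fix an odd $N$ for which the $g^n$ span all forms of degree $BN$. A positive expansion then persists under small changes of $F$ and $g$. By Theorem 3.1(1), every nearby model satisfies the third condition of Corollary 3.2. Hence all sufficiently weak confounding can be cancelled exactly, at every macro value, in every large population.

**An obstruction that the variance misses.** Take two equally likely categories. In each, let three versions have outcome laws $(0.9,0.05,0.05)$, $(0.05,0.05,0.9)$ and $(\frac13,\frac13,\frac13)$ on $\{0,1,2\}$. Suppose only the third version is observed, with outcome law $(\frac14,\frac12,\frac14)$.

Here $m_{\rm obs}=1$ and $\sigma^2_{\min}\le0.2275<0.5=\sigma^2_{\rm obs}$, so the residual confounding is exponentially small. However, the observed total is even with probability exactly $\frac12$, while every realization gives $E(-1)^{\bar Y}\ge3^{-N}$. So $\operatorname{res}(\bar x)\ge3^{-N}/2$. Correspondingly, $\psi=-\infty$ at $(1,-1)\in Z^\circ$, and $\kappa=\infty$.

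## 6. Conclusion

Exact cancellation of hidden confounding occupies an open region of discrete population models, and the index $\kappa$ determines that region. The Gaussian variance inequality marks the onset of approximate cancellation only. Even perfect agreement between a macro experiment and macro observations therefore does not show that the units are unconfounded.

Our results have limits. They concern finite alphabets and treatment counts. At $\kappa=1$, or when $f_{\bar x}$ touches zero on $Z$, they do not decide whether a realization without full support exists. The realizations depend on the micro-model, and we give no explicit bound on the population size required.

## Appendix A. Proofs

A realization is a polynomial $A(u)=\sum_nc_nu^n$, homogeneous of degree $N_a$ in the block $u_a$. The function $\frac1N\log A$ is convex in $\log u$, which gives necessity. For sufficiency, the target prescribes $A$ only on the image of $g$. We use (2) to extend these values to a convex potential, approximate the exponential of the potential by a polynomial, and correct the error. A saddle-point estimate then shows that the coefficients are positive.

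**Standard facts.** We use the following.

- **F1** (Serre vanishing; Hartshorne, Theorem III.5.2). If forms of degree $B$ embed $\mathbb P^d$, their $k$-fold products span all forms of degree $Bk$ for large $k$.
- **F2** (Cartan theory; Gunning and Rossi, Chapters V, VIII and IX). Let $\Omega\subset\mathbb C^m$ be open and pseudoconvex. If $\Omega=\Omega_1\cup\Omega_2$ with both sets open, every holomorphic function on $\Omega_1\cap\Omega_2$ equals $S_1-S_2$ with $S_i$ holomorphic on $\Omega_i$. On a closed analytic subset of $\Omega$, locally uniform limits of holomorphic functions are holomorphic, and every holomorphic function extends to $\Omega$.

**Geometry.** Let $\mathbb A=\{u\in\mathbb C^{\mathcal X}:L_a(u)=1\text{ for all }a\}$, which contains $\Delta$. Let $\rho(u)\in\mathbb A$ be given by $\rho(u)_x=u_x/L_a(u)$. By Assumption 1(ii), $\rho\circ g$ identifies an open subset of $\mathbb P^d$ with a smooth closed subvariety $V\subset\mathbb A$ defined over $\mathbb R$. Under this identification $Z=V\cap\Delta$. The sets $\{\omega<\varepsilon\}$ form a neighbourhood basis of $\Delta$ in $\mathbb A$.

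We call a holomorphic function *real* if it commutes with conjugation. An extension $e$ of a real function can be made real by replacing it with $\frac12(e(u)+\overline{e(\bar u)})$.

**Convexity.** Given $r\in\Delta$ and $\xi\in\mathbb R^{\mathcal X}$, consider the curve in $\Delta$ whose coordinates are proportional to $r_xe^{\tau\xi_x}$ within each block. Dots denote derivatives at $\tau=0$. Let $\tilde\xi$ be $\xi$ centred within each block under $r$. Put $v_a=\sum_{x\in\mathcal X_a}r_x\tilde\xi_x^2$ and $v=\sum_a\alpha_av_a$. Then $\dot r_x=r_x\tilde\xi_x$ and $\ddot r_x=r_x(\tilde\xi_x^2-v_a)$, so
$$\dot r_x^2\le Cr_xv,\qquad -Cr_xv\le\ddot r_x\le Cv.\tag{4}$$

Call a function $\varphi$ *$c$-convex* if $\ddot\varphi\ge-cv$ along all these curves. For $\nu\in\Delta$, the function $\langle\nu,\log r\rangle$ has second derivative $-v$. By (4), adding a function of small $C^2(\Delta)$ norm changes $c$ only slightly.

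### A.1 Section 3.2

**Proof of Theorem 3.1.** *Part 1.* Let $A$ solve (1), and put $\alpha=\bar x/N$ and $\varphi=\frac1N\log A$ on $\Delta$. The triangle inequality gives $\psi(z)\le\varphi(r(z))$. On $Z$ we have equality, and $f_{\bar x}=A(r(z))$.

Give $n$ the law $p_n=c_nr^n/A(r)$. Differentiating yields $\ddot\varphi=\operatorname{Var}_p(n\cdot\xi)/N-v$. So $\varphi$ is 1-convex, and Lemma 1 gives (2) with $c=1$.

Now suppose all $c_n>0$. Then $A>0$ on $\Delta$, which gives the sign condition. Let $x_a$ index a largest coordinate of $r$ in block $a$, and let $n^0=\sum_aN_ae_{x_a}$. There is $b>0$, independent of $r$, with $p_{n^0}\ge b$ and $p_{n^0-e_{x_a}+e_x}\ge br_x$ for $x\in\mathcal X_a$. Write the variance as a sum over pairs and keep only these pairs:
$$\operatorname{Var}_p(n\cdot\xi)\ge b^2\sum_a\sum_{x\in\mathcal X_a}r_x(\xi_x-\xi_{x_a})^2\ge b^2v.$$
In the same way, for $u=re^{i\theta}$,
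$$1-\frac{|A(u)|^2}{A(r)^2}\ge2b^2\sum_a\sum_{x\in\mathcal X_a}r_x\big(1-\cos(\theta_x-\theta_{x_a})\big)\ge2b^2\omega(u).$$
With $\gamma=b^2/N$, it follows that $\varphi$ is $(1-\gamma)$-convex and that $\psi(z)\le\varphi(r(z))-\gamma\omega(z)$. Lemma 1 gives (2) with $c=1-\gamma$.

*Part 2.* Take a sequence with $\bar x/N\to\alpha$ that satisfies the sign condition, and let $G_N=\prod_aF_a^{N_a}$. Each $F_a/L_a(g)$ is real and nonzero on $Z$. So $G_N$ is regular, with
$$h_N=\sum_a\frac{N_a}{2N}\log\big((F_a/L_a(g))^2\big)$$
and the principal logarithm. Formula (3) gives the $\psi$ of Section 3.1, and Theorem 4.1 applies.

*Part 3.* Otherwise there is a sequence with $\bar x/N\to\alpha$ and $\operatorname{res}(\bar x)^{1/N}\to0$. Let $\hat G_N$ be the generating function produced by an optimal realization. Then
$$\Big|\hat G_N(z)-\prod_aF_a(z)^{N_a}\Big|\le2\operatorname{res}(\bar x)\max_j|z_j|^{BN},$$
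so $|\hat G_N(z)|^{1/N}\to\prod_a|F_a(z)|^{\alpha_a}$ for every $z$. By the argument of Part 1, each $\hat G_N$ satisfies (2) with $c=1$. Passing to the limit gives $\kappa(\alpha)\le1$. ∎

**Proof of Corollary 3.2.** Clearly 2 implies 1. To deduce 3 from 1, put all units in one category and apply Theorem 3.1(1).

Assume 3. Call a product of the $F_a$ *positive* if it has an expansion (1) with all $c_n>0$. Products of positive forms are positive. By Theorem 3.1(2), there is $n_0$ such that $F_a^k$ is positive for all $a$ and $k\ge n_0$.

It suffices to show that $F_aF_b^M$ is positive for $a\ne b$ and large $M$. Indeed, only boundedly many units lie in categories with $N_a<n_0$, and each can be grouped with $M$ units of the largest category.

At a real representative of $z\in Z_b$, the number $F_a(z)$ is a strictly positive combination of the $g_x(z)$, $x\in\mathcal X_a$. This is clear if these take both signs. Otherwise $z\in Z_a$, and $F_a(z)$ is a positive multiple of their sum. Such a combination extends continuously to nearby points, by adjusting one coefficient with $g_x(z)\neq0$. A partition of unity gives continuous $w_x>0$ on $Z_b$ with $F_a=\sum_xw_xg_x$.

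By the Stone–Weierstrass theorem, approximate $w_x$ on $Z_b$ by $C_x/F_b^m$, where $C_x$ is a real form of degree $Bm$. Put $R=F_aF_b^m-\sum_xg_xC_x$. By the Nullstellensatz, $F_b^k=\sum_{x\in\mathcal X_a}g_xD_x$ for some fixed $k$ and real forms $D_x$. The forms $C'_x=C_xF_b^k+RD_x$ satisfy
$$\sum_xg_xC'_x=F_aF_b^{m+k}.$$
If the approximation is close enough, $R/F_b^{m+1}$ is small on $Z_b$, so $C'_x/F_b^{m+k}>0$ there.

For category $b$ alone, the sequence $C'_xF_b^{M-m-k}$ is therefore regular, with index $\kappa_b<1$. By Theorem 4.1 it has a strictly positive expansion for large $M$. Multiplying by $g_x$ and summing over $x$ shows that $F_aF_b^M$ is positive. ∎

### A.2 Section 3.3

**Proof of Theorem 3.3.** *Lower bound.* Consider the event $|\bar Y-E[\bar Y|\bar x]|\le\sqrt N$, and let $W$ be standard normal. The observational probability of the event tends to $P(\sigma_{\rm obs}|W|\le1)$.

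Take any sequence of version counts, and pass to a subsequence with $n_x/N_a\to\nu_x$. If $\langle\nu,m\rangle\ne m_{\rm obs}$, the interventional probability tends to zero. Otherwise, by the central limit theorem, its upper limit is at most $P(\sigma_{\min}|W|\le1)$. The gap is thus uniform over version counts, and it persists under mixtures.

*Upper bound.* Choose $\nu$ in the interior of $\Delta$ with $\langle\nu,m\rangle=m_{\rm obs}$ and $\langle\nu,\sigma^2\rangle<\sigma^2_{\rm obs}$. Choose counts $n^0$ with $n^0_y/N_a\to\nu_y$, and two versions $x,x'$ of one category with $m_x\ne m_{x'}$. We will mix the counts $n^l=n^0+l(e_x-e_{x'})$.

Set $z_0=1$ and $z_1=z$. Then $s=\log(g_x/g_{x'})$ is a local coordinate at $z=1$, and
$$G_N:=\prod_aF_a^{N_a}=g^{n^0}e^{Nk_N(s)}.$$
The $k_N$ are real holomorphic functions converging near $0$ to a function $k$. Our choice of $\nu$ gives $k(0)=k'(0)=0<k''(0)$. For small $\theta_0,b>0$ and large $N$,
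$$\operatorname{Re}k_N(\beta+i\theta)\le k_N(\beta)-b\theta^2\qquad(|\beta|,|\theta|\le\theta_0).\tag{5}$$
Fix $\varepsilon>0$ small in terms of $\theta_0$, $b$ and $\nu$. For $|l|\le M=\lfloor\varepsilon N\rfloor$ define the real numbers
$$c_l=\frac1{2\pi i}\int_{-i\theta_0}^{i\theta_0}e^{Nk_N(w)-lw}\,dw.$$

Move the segment horizontally to the real saddle point $\beta_l=O(\varepsilon)$, where $k_N'(\beta_l)=l/N$. By (5), the horizontal pieces are $O(e^{-\gamma N})$. By Laplace's method, the vertical piece is positive for large $N$, uniformly in $l$. So $c_l\ge-O(e^{-\gamma N})$.

Summing a geometric series gives
$$\sum_{|l|\le M}c_le^{ls}=\frac1{2\pi i}\int_{-i\theta_0}^{i\theta_0}e^{Nk_N(w)}\,\frac{e^{(M+1)(s-w)}-e^{-M(s-w)}}{e^{s-w}-1}\,dw.$$
Choose a small $\beta>0$ with $k(\pm\beta)<\varepsilon\beta/2$, and let $|s|\le\beta/4$. Move the whole integral to $\operatorname{Re}w=\beta$, and then move its second term to $\operatorname{Re}w=-\beta$, keeping the endpoints fixed. Both resulting integrals are exponentially small by (5). The pole at $w=s$ contributes $e^{Nk_N(s)}$.

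Hence $\sum_lc_lg^{n^l}=G_N+O(e^{-\gamma N})$ on a fixed arc of the unit circle around $1$. Evaluating at $1$ shows that $(c_l)$ is exponentially close in $\ell^1$ to a probability vector, which we use as the realization. Off the arc, all $g^{n^l}$ and $G_N$ are exponentially small by Assumption 1(i). Fourier inversion over the $BN+1$ outcomes completes the proof. ∎

### A.3 Section 4

**Proof of Theorem 4.1.** If nonnegative expansions exist for all large $N$, apply Lemma 1 as in Theorem 3.1(1) and take the upper limit (3). This gives $\kappa\le1$.

Now let $\kappa<1$ and $h=\lim h_N$. Let $\varphi$ be the potential from Lemma 5.

*Step 1: a local solution.* Choose a small convex, conjugation-invariant neighbourhood $\mathcal U$ of $\Delta$ in $\mathbb A$. By F2, restriction from $\mathcal U$ to $V\cap\mathcal U$ is a surjection between Fréchet spaces of holomorphic functions, so it is open. The null sequence $h_N-h$ therefore lifts to a null sequence. We obtain real holomorphic $\varphi_N\to\varphi$ on $\mathcal U$ with $\varphi_N=h_N$ on $V\cap\mathcal U$. For large $N$ they are all $c$-convex with the same $c<1$.

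Define
$$H_N(u)=e^{N\varphi_N(\rho(u))}\prod_aL_a(u)^{N_a},\qquad M_N(u)=e^{N\varphi_N(r(u))}\prod_a\|u_a\|^{N_a},$$
the first for small $\omega(u)$. We have $|L_a(u)|\le e^{-\omega_a}\|u_a\|$. Lemma 2 therefore gives $\omega_0,\gamma>0$ such that, for large $N$,
$$|H_N|\le e^{-\gamma N\omega}M_N\qquad\text{on }\{\omega\le3\omega_0\}.\tag{6}$$
Let $H_N^*$ equal $H_N$ on $\{\omega\le2\omega_0\}$ and zero elsewhere. Call a sequence of functions *negligible* if it is bounded by $e^{-\delta N}M_N$ for some $\delta>0$ and all large $N$.

*Step 2: a polynomial approximation.* The functions $M_N^{1/N}$ converge locally uniformly to $\Phi(u)=e^{\varphi(r(u))}\prod_a\|u_a\|^{\alpha_a}$. Here both are set to zero when a block of $u$ vanishes.

Since $\varphi$ is 1-convex, $\log\Phi$ is a convex function of $(\log|u_x|)_x$. As $\Phi$ is continuous, $\log\Phi$ is plurisubharmonic on all of $\mathbb C^{\mathcal X}$. Thus
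$$\Omega^\delta=\{(u,\zeta)\in\mathbb C^{\mathcal X}\times\mathbb C:\ |\zeta|\Phi(u)<e^\delta\}$$
is pseudoconvex. Take $\delta=\gamma\omega_0$ and cover $\Omega^\delta$ by
$$\Omega_1=\Omega^\delta\cap\{\omega<3\omega_0\},\qquad\Omega_2=\big(\Omega^\delta\cap\{\omega>\omega_0\}\big)\cup\Omega^0.$$
By (6), the series $\sum_N\zeta^NH_N(u)$ converges locally uniformly on $\Omega_1\cap\Omega_2$. By F2 it equals $S_1-S_2$.

Take the coefficient of $\zeta^N$ in $S_i$. Then take its component of multidegree $(N_a)$, by averaging over rotations of the blocks against the corresponding character. Call the result $S_{i,N}$, so that $H_N=S_{1,N}-S_{2,N}$. Since $\Omega_2$ contains $\mathbb C^{\mathcal X}\times\{0\}$, the function $P_N=-S_{2,N}$ is entire. It is therefore a polynomial of multidegree $(N_a)$.

By homogeneity, assume that all $\|u_a\|=1$. Apply Cauchy's estimate on the circles $|\zeta|\Phi(u)=e^{\delta/2}$, to $S_1$ where $\omega\le2\omega_0$ and to $S_2$ where $\omega\ge2\omega_0$. Both sets of $u$ are compact, so $P_N-H_N^*=O(e^{-\delta N/2}\Phi^N)$. This is negligible.

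*Step 3: the exact identity.* By F1 there is a polynomial $\tilde G_N$ of multidegree $(N_a)$ with $\tilde G_N(g)=G_N$. Let $\hat V$ be the set of $u$ for which there is a $z$ such that each block $u_a$ is a multiple of $g_a(z)$. It is a closed algebraic set, because $\mathbb P^d$ is projective and no $g_a(z)$ is zero.

On $\hat V\cap\{\omega\le2\omega_0\}$ we have $\tilde G_N=H_N$. On the rest of $\hat V$, the polynomial $\tilde G_N$ is negligible, by (3), Lemma 5 and compactness. So $R_N=\tilde G_N-P_N$ is negligible on $\hat V$.

For small $\delta'>0$, the series $\sum_N\zeta^NR_N$ is then holomorphic on $(\hat V\times\mathbb C)\cap\Omega^{\delta'}$. Extend it to $\Omega^{\delta'}$ by F2 and extract components as in Step 2. This gives polynomials that equal $R_N$ on $\hat V$ and are negligible everywhere. Adding them to $P_N$, we obtain polynomials $A_N=\sum_nc_nu^n$ with
$$A_N(g)=G_N,\qquad A_N-H_N^*\ \text{negligible}.\tag{7}$$
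Since $g$ and $G_N$ are real, it remains to show that $\operatorname{Re}c_n>0$ for all $n$ when $N$ is large.

*Step 4: positivity.* Suppose $\operatorname{Re}c_n\le0$ along a subsequence. We pass to further subsequences freely. Assume that the support of $n$ is fixed, and set all other coordinates of $u$ to zero.

Let $r$ maximize $r^n/H_N(r)$ on the corresponding face of $\Delta$. The maximum lies in the relative interior, and the ratio is invariant under scaling of blocks. Hence
$$r_x\,\partial_x\log H_N(r)=n_x.$$
Put $\lambda_x=Nr_x$, so that $n_x\le C\lambda_x$. We may assume that $r$, the ratios $n_x/\lambda_x$, and the Hessian $\Gamma_N$ of $\frac1N\log H_N$ at $r$ all converge. We may also assume that each $x$ is either *large*, meaning $\lambda_x\to\infty$, or *small*, meaning that $\lambda_x$ is bounded and $n_x$ is constant.

Let $x_a$ be a fixed index of a largest coordinate in block $a$, and set $\theta_{x_a}=0$. Integrating over the remaining $m$ angles and using (7),
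$$\frac{c_nr^n}{H_N(r)}=\frac1{(2\pi)^m}\int_{[-\pi,\pi]^m}\frac{H_N^*(re^{i\theta})}{H_N(r)}\,e^{-in\cdot\theta}\,d\theta+O(e^{-\delta N})\tag{8}$$
for some $\delta>0$. We have
$$\omega_a(re^{i\theta})\ge\tfrac12\big(1-|L_a(re^{i\theta})|^2\big)\ge r_{x_a}\sum_{x\in\mathcal X_a}r_x(1-\cos\theta_x).$$
By (6), the integrand is therefore bounded by $\exp(-\gamma'\sum_x\lambda_x\theta_x^2)$ for some $\gamma'>0$.

Substitute $\theta_x=\vartheta_x/\sqrt{\lambda_x}$ for large $x$, and hold the new variables fixed. With $w_x=r_x(e^{i\theta_x}-1)=O(N^{-1/2})$, the logarithm of the integrand is
$$\sum_xn_x(e^{i\theta_x}-1-i\theta_x)+\tfrac N2\,\Gamma_N[w,w]+O(N|w|^3).$$
For small $x$ we have $\sqrt Nw_x\to0$. For large $x$ we have $\sqrt Nw_x\to i\vartheta_x\sqrt{\lim r_x}$. So the integrand converges to
$$e^{-Q(\vartheta)}\prod_{x\text{ small}}\exp\big(n_x(e^{i\theta_x}-1-i\theta_x)\big),$$
where $Q$ is a real quadratic form. The bound on the integrand forces $Q$ to be positive definite. Each factor in the product has mean $e^{-n_x}n_x^{n_x}/n_x!>0$ over $[-\pi,\pi]$.

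By dominated convergence, the real part of the integral in (8) is at least a positive constant times $N^{-m/2}$. This exceeds the error term, a contradiction. ∎

## Appendix B. Auxiliary lemmas

**Lemma 1.** *Let $c\ge0$. Let $\varphi:\Delta\to[-\infty,\infty)$ be continuous, and suppose it is smooth and $c$-convex in the interior. Then $\varphi(r(z))\le\int\varphi\,d\mu+cD(z,\mu)$ for all $z,\mu$.*

**Proof.** The function $\Psi(s)=\varphi(r(e^s))+c\sum_a\alpha_a\log L_a(e^s)$ is convex on $\mathbb R^{\mathcal X}$. Adding $t$ to every coordinate of block $a$ increases it by $c\alpha_at$. It is bounded above on each ray $\{s-te_x:t\ge0\}$, so it is nondecreasing in each coordinate.

Let $\bar s=\int\log r\,d\mu$. For an interior point $p$ of $\Delta$,
$$\varphi(p)=\Psi(\log p)\le\Psi(\bar s)+c\sum_a\alpha_a\max_{x\in\mathcal X_a}(\log p_x-\bar s_x).$$
Jensen's inequality gives $\Psi(\bar s)\le\int\varphi\,d\mu$. Let $p\to r(z)$. ∎

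**Lemma 2.** *Let $e$ be real, holomorphic and bounded on a neighbourhood of $\Delta$ in $\mathbb A$. For $u\in\mathbb A$ with $\omega=\omega(u)$ small, $\operatorname{Re}e(u)-e(r(u))=O(\omega)$. If $e$ is $c$-convex, this difference is at most $c\omega+O(\omega^{3/2})$. The constants are uniform over $e$ with a given neighbourhood and bound.*

**Proof.** Write $u_x=r_xe^{i\theta_x}/(1-\omega_a)$ with $r=r(u)$ and $|\theta_x|\le\pi$. Take $\xi_x=2\sin(\theta_x/2)$. Since $L_a(u)=1$, within each block
$$\sum_xr_x\xi_x^2=2\omega_a,\qquad\sum_xr_x\sin\theta_x=0.$$
Also $|\xi_x-\sin\theta_x|\le\xi_x^2$, so $\xi$ has block means $O(\omega)$. It follows that
$$v=2\omega+O(\omega^2),\qquad\operatorname{Im}u=\dot r+O(\omega),\qquad\operatorname{Re}u-r=-\tfrac12\ddot r+O(\omega^{3/2}).$$
Taylor's formula gives $\operatorname{Re}e(u)=e(r)-\frac12\ddot e+O(\omega^{3/2})$. Both claims follow. ∎

In the remaining lemmas, $G_N$ is regular, $h=\lim h_N$ and $\kappa<c<1$. The function $\psi$ is upper semicontinuous. Near $Z$ it equals $\operatorname{Re}h+\sum_a\alpha_a\log(1-\omega_a)$, so $\psi=h$ on $Z$.

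**Lemma 3 (supporting functions).** *If $\psi(z)>-\infty$, there is a smooth $c$-convex function $T_z$ on $\Delta$ such that $T_z\le h$ on $Z$ and $T_z(r(z))\ge\psi(z)+(1-c)\omega(z)$. For $p\in Z$ and $\eta>0$, there is a smooth $(c+\eta)$-convex function $T$ with $T\le h$ on $Z$, and with equality exactly at $p$.*

**Proof.** Let $\nu$ range over the smallest face of $\Delta$ containing $r(z)$. Then $D(z,\mu)=\max_\nu\langle\nu,\log r(z)-\int\log r\,d\mu\rangle$. Apply the minimax theorem to (2), with $\mu$ supported on a given finite subset of $Z^\circ$. We obtain $\nu$ such that
$$T^0(r)=\psi(z)+(1-c)\omega(z)+c\,\langle\nu,\log r-\log r(z)\rangle$$
is at most $h$ on that subset. By compactness, one $\nu$ works on all of $Z^\circ$, and hence on $Z$.

To remove the singularities, take $t_0<\min_Zh$. Let $\Theta$ be smooth and convex, constant below $t_0-1$, and equal to the identity above $t_0$. Then $0\le\Theta'\le1$ and $t\le\Theta(t)\le\max(t,t_0)$. So $T_z=\Theta(T^0)$ has the required properties.

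For the second claim, take $z=p$ and $T=\Theta(T^0+\eta\langle p,\log r-\log p\rangle)$. The added term is negative unless $r=p$. ∎

We need coordinates near a point $p\in Z$. Let $t_1,\dots,t_k$ be the coordinates $u_x$ that vanish at $p$. By Assumption 1(iii), functions of the form $u_y-p_y$ complete them to local coordinates $t=(t_1,\dots,t_d)$ on $V$. Near $p$, the inequalities $t_1,\dots,t_k\ge0$ cut out $\Delta$ from the real points of $\mathbb A$, and $Z$ from the real points of $V$. Sending $r$ to the point of $V$ with the same $t$ defines a smooth local retraction $\Pi_p$ of $\Delta$ onto $Z$.

Call a function *admissible* if it is smooth on $\Delta$, equals $h$ on $Z$, and is $c'$-convex for some $c'<1$.

**Lemma 4 (holomorphic replacement).** *Let $\varphi$ be admissible and $\varepsilon>0$. There is an admissible $\varphi'$ that is real and holomorphic near $\Delta$, equals $h$ on $V$ near $Z$, and satisfies $|\varphi'-\varphi|(r(z))\le\varepsilon\omega(z)$ for all $z$.*

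**Proof.** By F2, $h$ has a real holomorphic extension $\tilde h$ to a convex neighbourhood of $\Delta$. Let $I_1,\dots,I_m$ be real polynomials generating the ideal of $V$.

Near $p\in Z$, some of the $I_j$ complete $t$ to coordinates on $\mathbb A$. Since $\varphi-\tilde h$ vanishes on $Z$, Hadamard's lemma writes it locally as $\sum_jI_jb_j$ with smooth $b_j$. Near any other point of $\Delta$, some $I_j$ is nonzero. A partition of unity gives $\varphi=\tilde h+\sum_jI_jb_j$ on $\Delta$.

Define $\varphi'$ by replacing each $b_j$ with a real polynomial that is close to it in $C^2(\Delta)$. It remains to see that $|I_j(r(z))|\le C\omega(z)$. Near $Z$ this follows from Lemma 2, because $I_j$ vanishes on $V$. Elsewhere it follows from compactness. ∎

**Lemma 5 (potential).** *There are $\gamma>0$ and an admissible $\varphi$, real and holomorphic near $\Delta$ and equal to $h$ on $V$ near $Z$, such that*
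$$\psi(z)\le\varphi(r(z))-\gamma\,\omega(z)\qquad\text{for all }z\in\mathbb P^d.\tag{9}$$

**Proof.** Fix $\eta>0$ with $c+4\eta<1$.

*Step 1: matching $h$ near one point.* Take $p\in Z$ and $T$ from Lemma 3. Let $E=h-T$ on $Z$, and extend it near $p$ by composing with $\Pi_p$. As a function of $t$, it has a minimum of value zero at $t=0$ on $\{t_1,\dots,t_k\ge0\}$. So $\partial_iE(0)\ge0$ for $i\le k$, $\partial_iE(0)=0$ for $i>k$, and the Hessian in the variables $t_{k+1},\dots,t_d$ is positive semidefinite.

For $i\le k$, (4) gives $\dot t_i=o(\sqrt v)$ and $\ddot t_i\ge-o(v)$ as $r\to p$. Therefore, near $p$,
$$\ddot E=\sum_i\partial_iE\,\ddot t_i+\sum_{i,j}\partial_{ij}E\,\dot t_i\dot t_j\ge-\eta v.$$

Put $q(r)=\sum_{p_x=0}r_x+\sum_{p_x>0}(r_x-p_x)^2$. By (4), near $p$,
$$|E|\le Cq,\qquad|\dot E|+|\dot q|\le C\sqrt{qv},\qquad|\ddot q|\le Cv.$$
Let $\sigma_0:\mathbb R\to[0,1]$ be smooth, equal to 1 below 1 and to 0 above 2. Set $\sigma=\sigma_0(\varepsilon\log(1/q))$ and $\chi=1-\sigma^4$. Then $\chi=1$ near $p$, and its support shrinks to $p$ as $\varepsilon\to0$. Moreover $|\dot\chi|\le C\varepsilon\sqrt{v/q}$ and $|\ddot\chi|\le C\varepsilon v/q$.

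For small $\varepsilon$, the product rule shows that $\varphi_p=T+\chi E$ is $(c+3\eta)$-convex. On $Z$, the difference $d_p=h-\varphi_p=\sigma^4E$ is nonnegative and vanishes near $p$. Since $E$ has a positive lower bound on $Z\cap\{\sigma>0\}$, derivatives along $Z$ satisfy
$$|\nabla d_p|\le Cd_p^{3/4},\qquad|\nabla^2d_p|\le Cd_p^{1/2}.\tag{10}$$

*Step 2: matching $h$ on all of $Z$.* Choose finitely many $p$ such that the sets $\{d_p=0\}$ cover $Z$. For every $K>0$, the function $\frac1K\log\sum_pe^{K\varphi_p}$ is $(c+3\eta)$-convex. On $Z$ it equals $h+e_K$, where $e_K=\frac1K\log\sum_pe^{-Kd_p}$.

The last sum is at least one. Hence $0\le e_K\le C/K$, and
$$|\nabla e_K|\le\sum_pe^{-Kd_p}|\nabla d_p|,\qquad|\nabla^2e_K|\le\sum_pe^{-Kd_p}\big(|\nabla^2d_p|+K|\nabla d_p|^2\big).$$
By (10), $\|e_K\|_{C^2(Z)}=O(K^{-1/2})$. Using the retractions $\Pi_p$ and a fixed partition of unity, extend $e_K$ to $\Delta$ with the same bound. Subtracting this extension gives an admissible function for large $K$.

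Apply Lemma 4 and call the result $\varphi^1$. Near $Z$ we have $\psi\le\operatorname{Re}\varphi^1-\omega$ on $V$. By Lemma 2, $\varphi^1$ therefore satisfies (9) on $\{\omega\le\omega_1\}$, for some positive $\omega_1$ and $\gamma$.

*Step 3: points away from $Z$.* Put $\delta=(1-c)\omega_1/2$, and let $\omega(z)\ge\omega_1$. If $\psi(z)>-\infty$, then Lemma 3 and upper semicontinuity give $\psi<T_z\circ r-\delta$ near $z$. If $\psi(z)=-\infty$, then $\psi<\varphi^1\circ r$ near $z$. Finitely many such neighbourhoods cover $\{\omega\ge\omega_1\}$.

Let $\varphi^2$ be the regularized maximum of $\varphi^1$ and the selected functions $T_z-\delta$. That is, convolve the maximum function with a narrow, smooth, even probability kernel and apply it to these functions. The regularized maximum is convex, dominates the maximum, and has nonnegative partial derivatives summing to one. So it preserves $c'$-convexity.

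Since $T_z-\delta\le h-\delta$ on $Z$, we have $\varphi^2=\varphi^1$ near $Z$. Thus $\varphi^2$ is admissible. By compactness it satisfies (9) everywhere, for some $\gamma>0$. Apply Lemma 4 once more, with $\varepsilon=\gamma/2$. ∎

## Appendix C. More detailed discussion of related work

The notions of micro-realization and confounding inhibition are due to Zhu et al. (2024). Xia and Bareinboim (2025) use an observational conditional as the realization and adapt the macro graph to it. Luo et al. (2026) study which conditional independences survive summation. Jørgensen et al. (2025) show that a sufficiently permissive interpretation of actions validates every observationally correct causal network. Our realizations must be independent of the confounders, which is why their existence is a nontrivial question. We know of no earlier criterion for it in nonlinear population models.

Tan and To (2017) is the closest mathematical result. It treats the situation in which the building blocks are independent variables. The expansion is then unique, and the potential is the logarithm of the given polynomial. In our setting the potential is prescribed only on a subvariety. Criterion (2) and Lemma 5 determine when it can be extended.

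The saddle-point step follows the approach of De Angelis (2003) in one variable. Obtaining norm-controlled extensions from Cartan's theorems on a disc bundle is an idea we take from Bost (2004). Logarithmic cutoffs and regularized maxima are standard tools. Finally, characterizing a large-sample order by a family of additive statistics parallels the work of Mu et al. (2021) on Blackwell dominance.
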